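# An Exponential Lower Bound for Parallel Rollout and Application to Honey-Bees Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel rollout replaces a set of policies by the policy that is greedy for their statewise best value. We first construct Markov decision processes with $N$ states, two actions and a discount factor exponentially close to one, on which iterating this operation takes $2^{\Omega(N)}$ steps. The bound holds whenever each set consists of the current policy and any policies that differ from it in at most $cN$ states, for an absolute constant $c>0$. We then treat Honey-Bees Policy Iteration with parallel rollout, which was stated to be faster than policy iteration. Suppose that its drones start at random, its broods take part in the elitist update, and it generates at most $2^{cN}$ policies per iteration. Then, for all mutation rates, it can need $2^{\Omega(N)}$ iterations with high probability where policy iteration needs one.

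**Key words:** Error-correcting code, Honey-bees optimization, Lower bound, Markov decision process, Parallel rollout, Policy iteration

## 1. Introduction

Several methods for Markov decision processes (MDPs) strengthen policy iteration (PI) by improving many policies at once. The basic operation is the "parallel rollout" of Chang, Givan and Chong [4], which also underlies policy set iteration [2] and the max-aggregation policies of imitation learning [5]. Chang [1] proposed Honey-Bees Policy Iteration (HBPI), in which the additional policies are random drones and mutants. He proved that it converges and left the rate open. Remark 1 in Section 3.2.2 of [1] adds that HBPI with parallel rollout is guaranteed to be faster than PI, in iterations, from the same initial policy.

PI itself can be slow. Fearnley [8], adapting a construction of Friedmann [10], proved an exponential lower bound, which was transferred to discounted problems in [11]. Later lower bounds survive perturbation of the data [6] or use only deterministic transitions [15]. For games, Qiao and Yao [13] treat a single-switch rule with lookahead of fixed depth.

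These results do not bound a method that evaluates distant policies. Fearnley's counter, for instance, keeps each digit in one state, so a single mutation can set the leading digit. Protecting every digit separately against $r$ changes leaves room for only $N/r$ digits. When $r$ is proportional to $N$, this gives nothing.

In this paper, we first prove a lower bound of $2^{\Omega(N)}$ iterations with two actions and with $r$ proportional to $N$ (Theorem 2.1). At every step the method may use any part, or all, of the Hamming ball of radius $r$ around its current policy. Both the exponent and the radius are optimal up to constant factors. We know of no earlier superpolynomial bound for parallel rollout at a linear radius. We then show that the remark in [1] fails by an exponential factor (Theorem 3.1).

The counter is stored as a word of an error-correcting code, in such a way that a nearby policy cannot collect the reward of a larger number. This protection wears off after a constant number of steps. Three registers therefore rewrite one another in turn, each before its protection is gone.

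Some ingredients are borrowed. Cycles that pay only when fully closed come from [8, 10]. Copies of a circuit that compute in turn appear in Fearnley and Savani [9], where a separate binary clock drives them. The code is a standard sparse parity-check code [14], used through its stopping sets [7].

Section 2 gives the construction and its analysis. Section 3 applies it to HBPI, and Section 4 concludes.

## 2. Parallel Rollout

### 2.1. PRELIMINARIES

We maximize rewards, which are the negatives of the costs in [1]. Let $V^\pi$ be the expected discounted reward of a stationary deterministic policy $\pi$. For a function $U$ on the states, the *value under $U$* of action $a$ at state $x$ is
$$g(x,a)+\gamma\sum_y P(x,a)(y)\,U(y),$$
where $g$ is the reward and $\gamma$ the discount factor. A policy is *greedy* for $U$ if it maximizes this value at every state.

For a nonempty set $\Delta$ of policies, put $U_\Delta(x)=\max_{\sigma\in\Delta}V^\sigma(x)$. Parallel rollout returns a policy $\mathrm{PR}(\Delta)$ that is greedy for $U_\Delta$. At each $x$ some action has value at least $U_\Delta(x)$ under $U_\Delta$, and hence [4]
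$$V^{\mathrm{PR}(\Delta)}\ge U_\Delta. \tag{1}$$
The same holds for $\gamma=1$ if every policy reaches a reward-free terminal state.

A *run of radius $r$* is a sequence $\pi_{s+1}=\mathrm{PR}(\Delta_s)$ in which $\pi_s\in\Delta_s$ and every member of $\Delta_s$ differs from $\pi_s$ in at most $r$ states. The sets are otherwise arbitrary. The choice $\Delta_s=\{\pi_s\}$ is PI. When comparing policies, we ignore states whose two actions coincide.

### 2.2. DESCRIPTION OF THE EXAMPLE

Fix $n\ge100$, and put $r=\lfloor n/100\rfloor$ and $\Lambda=2^{n+3}$.

#### 2.2.1. *The Code*

Consider homogeneous parity checks on binary variables. A *stopping set* is a nonempty set of variables that no check meets exactly once. A *literal* $\ell=(j,b)$ asserts that variable $j$ equals $b$. We write $z^+=\max\{z,0\}$, and $[\,\cdot\,]$ for an indicator.

LEMMA 2.1. *There is a system of checks on $m\le25n$ variables with the following properties.*

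*(a) Each check has two or three variables, and each variable is in at most four checks. Every stopping set has more than $r$ elements.*

*(b) For $0\le w<2^n$ there is a solution $c(w)$ whose coordinates $0,\dots,n-1$ are the binary digits of $w$.*

*(c) There are $4m$ affine forms $\lambda_h$ and vectors $\alpha^j\in\{-1,0,1\}^{4m}$ such that*
$$c_j(w+2)=\sum_h\alpha^j_h\,\lambda_h(c(w))^+,\qquad 0\le w\le2^n-3. \tag{2}$$
*Each form can be written as $\lambda_{h,0}-\sum_\ell\lambda_{h,\ell}[\ell\text{ is false}]$, with $|\lambda_{h,0}|\le\Lambda$, $\lambda_{h,\ell}\ge0$ and $\sum_\ell\lambda_{h,\ell}\le\Lambda$.*

*Proof.* Take $5n$ variables and four groups of $n$ checks. Put each variable into one uniformly random check of each group, independently. A stopping set of size $s$ meets at most $s/2$ checks of each group. For a given set and group, this has probability at most
$$\binom n{\lfloor s/2\rfloor}\Big(\frac s{2n}\Big)^s\le\Big(\frac{es}{2n}\Big)^{s/2}.$$
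The expected number of stopping sets of size at most $r$ is therefore at most
$$\sum_{s=1}^r\Big(\frac{5en}s\Big)^s\Big(\frac{es}{2n}\Big)^{2s}\le\sum_{s\ge1}0.26^s<1.$$
Fix a system that has none. Repeatedly delete any variable that is alone in a check, since it is forced to be zero, and discard empty checks. This creates no new stopping set.

Split each check with more than three variables into a chain of three-variable checks, using new variables for the partial sums. If a stopping set meets a chain, then the first and last checks that it meets supply two of the chain's original variables. Its original variables thus form a stopping set of the old system, which proves (a). The solution space has dimension at least $n$. After renumbering, (b) holds with $c$ linear in the digits.

For (c), let $i\ge1$ be the lowest position other than $0$ at which $w$ has digit zero. Adding two flips digits $1,\dots,i$, so $c(w+2)=c(w)\oplus f^i$ for a fixed word $f^i$. Put
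$$\mu_j(c)=\sum_{i=1}^{n-1}(2f^i_j-1)\,2^{n-i}(1-c_i).$$
The first nonzero term dominates. Hence $\mu_j(c(w))$ is a nonzero integer of modulus below $2^n$, positive exactly when coordinate $j$ flips. Evaluating at $c(w)$,
$$c_j(w+2)=[\mu_j-2^nc_j\ge1]+[-\mu_j-2^n(1-c_j)\ge1].$$
Finally, $[z\ge1]=z^+-(z-1)^+$ for integers $z$. This gives four forms for each $j$. The required signs are obtained by passing to complementary literals. □

#### 2.2.2. *The Registers*

We first build a model with $\gamma=1$ and a terminal state. Set
$$\kappa=200^{-m},\qquad \eta_k=(2^{-n-10}\kappa)^{18-k}\quad(1\le k\le17),$$
$$\beta=\frac{\eta_1}8,\qquad \theta=\frac{\beta}{48m\Lambda},\qquad \zeta=\frac{\eta_1\theta}{100},\qquad \varepsilon=\frac{\zeta}{n2^{n+1}}.$$
Note that $\kappa\eta_{k+1}=2^{n+10}\eta_k$.

There are three registers $R_t$, indexed modulo three. For $R=R_t$ write $R^\pm=R_{t\pm1}$. Figure 1 lists the states of a register, with the following conventions.

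- A *bank* consists of $n$ identical states and a *head*, which moves to one of them uniformly.
- The move $\langle\ell,y\rangle$ goes to port $\ell$ with probability $15/16$ and to $y$ with probability $1/16$.
- The move $\mathrm{Exit}(\alpha,b)$ has reward $-1-b\theta$. It goes to the head of the delay bank of $R$ with probability $1/2$, to unit $h$ of $R^+$ with probability $(1+\alpha_h)/(16m)$ for each $h$, and otherwise to the root of $R^+$.
- The *fast exit* is $\mathrm{Exit}(0,3)$ with the root of $R^-$ in place of the delay head.
- Rewards not mentioned are zero. A state with one listed action has two copies of it.

| State | Actions |
|---|---|
| Root | Terminate with probability $\varepsilon$; otherwise go to a uniformly chosen digit. |
| Digit $i$, $0\le i<n$ | For $b\in\{0,1\}$: reward $n\varepsilon2^ib/(1-\varepsilon)$ and move $\langle(i,b),G_1(i,b)\rangle$. |
| Gate $G_k(\ell)$ | *Pass:* $\langle\ell,T_k(\ell)\rangle$. *Stop:* with probability $\eta_k$ take $\mathrm{Exit}(0,3)$, called the *leak*; otherwise go to port $\top$ or to $v_1$, with equal probabilities. |
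| Test $T_k(\ell)$ | Go to a uniform entry of the list consisting of $G_1(\ell)$, $G_{k+1}(\ell)$ and all $W_k(\ell,\chi)$. |
| Witness $W_k(\ell,\chi)$ | Choose literals for the other variables of $\chi$ that satisfy $\chi$ together with $\ell$. For a uniformly random one of them, $\ell'$, move $\langle\ell',T_k(\ell')\rangle$. |
| Ports $(j,1)$, $(j,0)$, $\top$ | *Return:* go to $v_1$. *Exit:* $\mathrm{Exit}(\alpha^j,3)$, $\mathrm{Exit}(-\alpha^j,0)$, $\mathrm{Exit}(0,0)$, respectively. |
| First valve: a bank with head $v_1$ | *Pass:* go to $v_2$. *Exit:* $\mathrm{Exit}(0,2)$. |
| Second valve: a bank with head $v_2$ | *Pass:* go to the root. *Exit:* the fast exit. |
| Delay: a bank | *Go:* move to the root of $R^-$. *Wait:* reward $-1$ and move to the root of $R^+$. |
| Reader $\ell$ | Go to $G_1(\ell)$; or go to the root with reward $-\beta$. |
| Unit $h$ | Go to the root; or, with reward $\beta\lambda_{h,0}/\Lambda$, go to each reader $\ell$ with probability $\lambda_{h,\ell}/\Lambda$ and otherwise to the root. |

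*Figure 1.* One register. Here $1\le k\le17$ is the *layer*, $G_{18}=G_1$, and $\chi$ ranges over the checks containing the variable of $\ell$.

The model has $O(n)$ states and two actions. From any state, under any policy, a root is reached with positive probability, so every policy terminates. The word *exit* covers all exit moves, including the leak and the fast exit.

Relative to a number $w$, a literal is *true* if $c(w)$ satisfies it. States indexed by a literal are called true or false accordingly, and port $\top$ is always true. A register *stores $w$ to depth $k$* if:

- its digits choose the digits of $w$;
- its true gates pass and its true witnesses choose true literals;
- its false gates in layers $1,\dots,k$ stop.

A register that stores $w$ is *closed on $w$* if all its ports return and both valves pass. It is *ready* if all its true ports exit. A register is *blocked* if it is ready or if all states of one of its valves exit.

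If a register stores $w$ under $\pi$, its true gates, tests and witnesses lead to true ports without reward. So if all true ports have value $H$, these states also have value $H$, and
$$V^\pi(\mathrm{root})=\varepsilon w+(1-\varepsilon)H. \tag{3}$$
In a closed register, $H=V^\pi(\mathrm{root})=w$.

A register closed on $w$ is *settled* if its true readers go to their gates, its false readers go to the root, and its units choose a best action. The values of reader $\ell$ and unit $h$ are then, respectively,
$$w-\beta[\ell\text{ is false}],\qquad w+\frac\beta\Lambda\lambda_h(c(w))^+. \tag{4}$$

### 2.3. CONVERGENCE ANALYSIS

Let $\pi$ be the current policy, $\mathcal B$ its ball of radius $r$, and $\overline V=U_{\mathcal B}$. Let $U=U_\Delta$ for the set actually used, so that $V^\pi\le U\le\overline V$. Until the proof of Theorem 2.1, we assume that every step assigns the same action to all states of a bank. Ties are otherwise broken arbitrarily.

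LEMMA 2.2. *Suppose that a register stores $w$ to depth $k\ge2$ under $\pi$, and let $\sigma\in\mathcal B$. Under $\sigma$, the probability of leaking before reaching a port or $v_1$ is*

*(a) at least $\kappa\eta_{i+1}$ from a false test in a layer $i<k$;*

*(b) at least $\eta_1$ from a false gate in layer 1;*

*(c) at least $\eta_1/6$ from any false test.*

*Proof.* For (a), let $S$ be the set of variables whose false test can be reached under $\sigma$ through the tests and witnesses of layer $i$. Since $c(w)$ satisfies every check, each action of a false witness includes a false literal of another variable of its check. Hence $S$ is a stopping set, and $|S|>r$.

The corresponding false gates of layer $i+1$ all stop under $\pi$, so one of them stops under $\sigma$. It is reached by at most $m-1$ test-to-test moves, each of probability at least $1/192$, and one move of probability at least $1/6$. This proves (a).

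A false gate in layer 1 either stops, or passes and then leaks with probability at least $\kappa\eta_2/16\ge\eta_1$. This proves (b), and (c) follows. □

LEMMA 2.3. *Let $\sigma\in\mathcal B$, and let $E\ge0$ bound the values under $V^\sigma$ of all exits of a register.*

*(a) At its gates, tests, witnesses, ports and valve heads, $V^\sigma\le\max\{V^\sigma(\mathrm{root}),E\}$.*

*(b) Suppose that it stores $w$ to depth 2 under $\pi$. If $H$ bounds $V^\sigma$ at the ports and $v_1$, and exceeds the value of the leak by at least $\theta$, then*
$$V^\sigma(\mathrm{root})\le\varepsilon w+(1-\varepsilon)H.$$
*In particular, $V^\sigma(\mathrm{root})\le\max\{w,E+\theta\}$.*

*(c) If it is blocked under $\pi$, then $V^\sigma(\mathrm{root})\le E+\zeta$.*

*Proof.* The states in (a) lead to the root or to an exit without earlier reward.

For (b), digit rewards lie in $[0,\zeta]$. By Lemma 2.2(b), a wrong digit action has value at most $\zeta+H-\eta_1\theta/16<H$. A correct one has value at most its reward plus $H$. Averaging gives the first bound. If the second failed, taking $H=V^\sigma(\mathrm{root})$ would contradict the first.

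For (c), suppose first that a valve exits under $\pi$. Then at least three quarters of it exits under $\sigma$. If instead the register is ready, then $r<n$ implies that some digit and its true port are both unchanged. In either case, a lap from the root ends in an exit or in termination with probability at least $1/(2n)$. There are at most $2n$ laps in expectation, each with expected digit reward at most $\varepsilon2^n$. □

The next lemma shows that a step removes at most one layer of protection.

LEMMA 2.4. *Suppose that a register stores $w$ to depth $k\ge2$ under $\pi$. Suppose also that, for some $H$ and some $d\ge\theta$,*

*(i) $V^\pi=H$ at the true ports, and $\overline V\le H+\zeta$ at all ports and at $v_1$;*

*(ii) the leak has value at most $H-d$ under $\overline V$, and at least $H-\Lambda d$ under $V^\pi$;*

*(iii) $U\le U(v_1)$ at the false ports.*

*Then it stores $w$ to depth $k-1$ under the next policy.*

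*Proof.* The current action at a digit, true gate or true witness has value at least $H$ under $U$. By Lemma 2.2, the alternative, where there is a different one, has value at most
$$H+2\zeta-\frac{\eta_1d}{16},\qquad H+\zeta-\eta_1d,\qquad H+\zeta-\frac{\eta_1d}{96},$$
respectively. All three are less than $H$.

Consider a false gate in a layer $i<k$, and put $D=H-U(v_1)\ge-\zeta$. By (iii) and Lemma 2.2(a), passing has value at most
$$H-\tfrac{15}{16}D+\tfrac1{16}(\zeta-\kappa\eta_{i+1}d).$$
Stopping has value at least $H-(1-\eta_i)D/2-\eta_i\Lambda d$. Its advantage is therefore at least $(2^{n+6}-2^{n+3})\eta_id-\zeta>0$. □

Say that a policy is at *stage* $t\ge2$ if:

- $R_t,R_{t-1},R_{t-2}$ are closed on $t,t-1,t-2$, to depths $14,8,2$;
- $R_{t-1}$ is settled and the delay of $R_{t-2}$ waits;
- every leak has value at least $-2$ under $V^\pi$.

The last condition is preserved along a run, by (1).

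LEMMA 2.5. *Let $2\le t\le2^n-2$. A run of radius $r$ from stage $t$ reaches stage $t+1$ after four, five or six steps. Meanwhile $R_t$ stays closed on $t$.*

*Proof.* The register to be rewritten is $R_{t+1}=R_{t-2}$. We first derive bounds that hold whenever $R_t$ and $R_{t-1}$ are closed on $t$ and $t-1$ to depth at least 2, and $R_{t+1}$ is either blocked or closed on $t-2$ to depth 2. The rest of the proof shows that these conditions hold before each of the steps concerned.

*Upper bounds.* Let $M(R)$ be the maximum of $\overline V$ over the root and gates of $R$. We claim that
$$M(R_t)\le t,\qquad M(R_{t-1})\le t-1,\qquad M(R_{t+1})\le t-\tfrac54. \tag{5}$$
Let $\delta\ge0$ be the least number whose addition to the right-hand sides makes all three inequalities true. Under $\overline V$, an exit of $R$ has value at most
$$\tfrac12M(R^+)+\tfrac12\max\{M(R^-),M(R^+)-1\}-1+\beta.$$
For each register this is at most $E=t-\frac32+\beta+\delta$. Lemma 2.3 then bounds the three quantities in (5) by $\max\{t,E+\theta\}$, $\max\{t-1,E+\theta\}$ and $E+\theta$. If $\delta>0$, this contradicts its minimality. So (5) holds, and every exit has value at most $t-5/4$.

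*The two closed registers.* Let $w\in\{t,t-1\}$. In $R_w$ we have $V^\pi=\overline V=w$ at the root, ports and valve heads, while all exits have value at most $w-1/4$. The ports and valves therefore keep their actions. Lemma 2.4 applies with $H=w$ and $d=1/4$, so $R_w$ stays closed and loses at most one layer per step.

Its true gates in layer 1 have $U=w$. By Lemma 2.2(b), its false ones have $\overline V\le w-\eta_1/4<w-\beta$. Hence (4) bounds $\overline V$ at its readers and units. The readers attain these bounds after one step and the units after two, and they continue to do so. Thus $R_t$ becomes settled and $R_{t-1}$ remains settled.

By (5), the delay of $R_{t-1}$ chooses to wait, since $t-1>t-5/4$. The delay of $R_{t+1}$ chooses to go, since $t>t-2$.

*The exits of $R_{t+1}$.* From now on all states belong to $R_{t+1}$, and truth refers to $t+1$. Put
$$a=t-\tfrac32+3\theta\sum_h\lambda_h(c(t-1))^+\ \in\ [t-\tfrac32,\ t-\tfrac32+\beta].$$
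By (4), the fast exit has value $a-3\theta$ under both $V^\pi$ and $\overline V$. Once the delay goes, (2) and (4) give the remaining exit values, again under both functions:
$$\text{true ports: }a,\qquad\text{first valve: }a-2\theta,\qquad\text{false ports and leak: }a-3\theta. \tag{6}$$

*Step 1: the second valve exits.* The delay still waits under $\pi$. Its head therefore has $\overline V\le\frac34(t-2)+\frac14t$, and every exit except the fast one has value at most $t-9/4+\beta$.

For $\sigma\in\mathcal B$, apply Lemma 2.3(b) with $w=t-2$ and $H=\max\{a-3\theta,V^\sigma(\mathrm{root})\}$. It gives $V^\sigma(\mathrm{root})<H$, and so $V^\sigma(\mathrm{root})<a-3\theta$. The second valve chooses to exit, and the register is blocked.

From now on (6) holds. As long as the register is blocked, Lemma 2.3 gives $\overline V\le a+\zeta$ at its root, ports and valve heads.

*Step 2: the first valve and the true ports exit.* We have
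$$\overline V(v_2)\le\tfrac34(a-3\theta)+\tfrac14(a+\zeta)<a-2\theta,$$
and hence $\overline V(v_1)\le a-2\theta$. By (6), the first valve and all true ports choose to exit. The register remains blocked.

*Step 3: the new word is written.* Now
$$V^\pi(v_1)=a-2\theta,\qquad \overline V(v_1)\le\tfrac34(a-2\theta)+\tfrac14(a+\zeta).$$
Thus $D=a-U(v_1)$ lies in $[\theta,2\theta]$. True ports have $U=a$ and continue to exit. At a false port, $V^\sigma\le\max\{V^\sigma(v_1),a-3\theta\}$ for each $\sigma\in\Delta$, so $U\le a-D$. At gates and tests, $U\in[a-3\theta,a]$.

The actions of digits, gates and true witnesses fall into three classes:

- those leading directly to true ports $\ell$ with probability $15/16$, of value at least $a-3\theta/16$;
- stopping actions, of value in $[a-D/2-3\eta_{17}\theta,\ a-D/2]$;
- those leading directly to false ports with probability $15/16$, of value at most $a-15D/16+\zeta$.

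These ranges are disjoint and in decreasing order. The next policy therefore stores $t+1$ to depth 17, and the register is ready.

*Steps 4 to 6: the register closes.* While it is ready, (3) gives $V^\pi(\mathrm{root})>a$. Consequently $V^\pi(v_1)\ge a-3\theta$, and condition (iii) of Lemma 2.4 follows as in Step 3. That lemma applies with $H=a$ and $d=3\theta$, so the word is kept.

If either valve currently exits, the estimates in Steps 2 and 3 give $\overline V(v_1)<a$, and the register stays ready. If both valves pass, then $V^\pi(v_1)=V^\pi(v_2)=V^\pi(\mathrm{root})>a$, and the next policy closes the register.

The second valve passes after Step 4, because $V^\pi(\mathrm{root})>a$. Both valves then pass after Step 5. So the register closes at Step 4, 5 or 6, with depth at least 14. The other two registers retain depths at least 8 and 2, and the policy is at stage $t+1$. □

THEOREM 2.1. *For every $n\ge100$ there is a discounted MDP $\mathcal M_n$ with $O(n)$ states, two actions and rational data of bit length polynomial in $n$, together with a policy $\pi^\circ$, such that no run of radius $\lfloor n/100\rfloor$ from $\pi^\circ$ reaches an optimal policy within $3\cdot2^n$ steps. In $\mathcal M_n$, the policy $\mathrm{PR}(\Delta)$ is unique for every $\Delta$.*

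*Proof.* Let $\pi^\circ$ close $R_0,R_1,R_2$ on $0,1,2$ to depth 17, with all registers settled and all delays waiting. Every leak has value at least $-3/2-3\theta$, so $\pi^\circ$ is at stage 2. By Lemma 2.5, each of the first $4(2^n-3)$ policies of an undiscounted run has a root of value at most $2^n-2$. Closing that register on $2^n-1$ gives a larger value, so none of these policies is optimal.

Now introduce a discount factor $\gamma$, and lower the reward of the second action at every nonterminal state by $2(1-\gamma)$. Consider the following finitely many rational functions of $\gamma$:

- the differences $V^\sigma(x)-V^{\sigma'}(x)$;
- the differences between the two action values at a nonterminal state under a function $y\mapsto V^{\sigma_y}(y)$, where the policies $\sigma_y$ are arbitrary.

They have no poles on $[0,1]$, because every policy terminates. Those of the second kind are nonzero at $\gamma=0$, because the original rewards at a state differ by less than two.

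Choose $\gamma<1$ so that none of these functions, unless it is identically zero, has a zero in $[\gamma,1)$. Their degrees and coefficient lengths are polynomial in $n$ by Cramer's rule. Cauchy's root bound, applied in the variable $1-\gamma$, therefore permits $1-\gamma=2^{-\mathrm{poly}(n)}$.

For this $\gamma$, a policy attaining $U_\Delta(y)$ also attains it in the undiscounted model. The greedy policy is unique and is also greedy in the undiscounted model. By uniqueness, it treats all states of a bank alike. Every discounted run is thus one of the runs analyzed above. The strict value comparisons showing nonoptimality persist as well. □

Padding with isolated states gives, for every large $N$, an $N$-state example on which all runs of radius $cN$ take at least $2^{cN}$ steps.

REMARK 1. The radius is optimal up to a constant factor. Suppose that $\Delta_s$ is the whole ball of radius $\rho N$. If $\pi_{s+1}$ is not optimal, then by (1) every later policy is strictly better somewhere than all of $\Delta_s$, and so lies outside it. Every second policy of the run therefore belongs to a code of distance greater than $\rho N$. For $\rho>1/2$, Plotkin's bound [12] limits such a code to $2\rho/(2\rho-1)$ words, so the run has bounded length.

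REMARK 2. A discount factor close to one is necessary. Each step contracts the error by at least the factor $\gamma$, as in value iteration. The number of steps is thus polynomial in the input length and $1/(1-\gamma)$.

## 3. Application to Honey-Bees Policy Iteration

### 3.1. ALGORITHM DESCRIPTION

A *mutation* selects a rate, $P_l$ or $P_g$, and independently resamples each action at that rate from a distribution $\xi$. With parallel rollout in place of each policy switching operation, an iteration of HBPI [1] transforms the queen $\pi_s$ as follows.

1. Drones are generated by successive mutations of a starting drone. Some of them, $\phi_e,\phi_1,\dots,\phi_j$, are selected.
2. The broods $\phi_i^c=\mathrm{PR}(\{\phi_i,\pi_s\})$ are formed and mutated into $\phi_i^m$.
3. The elitist is $\phi_e^u=\mathrm{PR}(\{\phi_e\}\cup\{\phi_i^c,\phi_i^m:1\le i\le j\})$.
4. The new queen is $\pi_{s+1}=\mathrm{PR}(\{\pi_s,\phi_e^u\})$.

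The starting drone is unspecified in [1]. We draw its actions independently from any common distribution. The selection rule is immaterial, provided that it selects a drone.

The text after Corollary 3.2 of [1] says that the new queen improves on the unmutated broods, although Figure 2 there omits them from the elitist update. We have included them in step 3. We also treat the *printed version*, which omits them.

### 3.2. CONVERGENCE ANALYSIS

THEOREM 3.1. *There is $c>0$ such that, for every large $N$, some discounted MDP with $N$ states and two actions has an initial policy $\pi_0$ with the following properties.*

*(a) PI reaches an optimal policy in one iteration.*

*(b) Suppose that HBPI, as described above, generates at most $2^{cN}$ policies per iteration. Then, for every $\xi$ and all other parameter values, with probability at least $1-2^{-cN}$ none of its first $2^{cN}$ queens is optimal.*

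*(c) Statement (b) also holds for the printed version if $P_l,P_g\ge p_0$ for a fixed $p_0>0$, with $c$ depending on $p_0$.*

*Proof.* Call the $N_0$ states of $\mathcal M_n$, including its terminal state, the *base states*. Let $\pi^*$ be optimal for $\mathcal M_n$, with $\pi^*=\pi^\circ$ at the terminal state.

*Construction.* Use the discount factor $\gamma'=(1+\gamma)/2$, and put $\omega=1-\gamma/\gamma'$. Add a reward-free sink and the states below. Each added state with a choice has a *good* action of reward zero and a *bad* action. We take $B$ sufficiently large, and then $B'$ sufficiently large.

- The sets $S_0$ and $S_1$ each have $2N_0$ states, all moving to the sink. In each set, the first action is good at exactly half of the states. The bad rewards are $-4B/\gamma'$ in $S_0$ and $-8|S_1|B'$ in $S_1$.
- State $u_2$ moves uniformly into $S_0$, and state $y$ moves uniformly into $S_1$.
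- At state $z$, the good action moves to $y$. The bad action has reward $-B'$ and moves to the sink.
- States $u_1$ and $u_3$ move to $z$. Their bad rewards are $-3B$ and $-4B$.

A base action keeps its reward and follows its old transition with probability $1-\omega$. With probability $\omega/2$ it moves uniformly into $\{u_1,u_2,u_3\}$. With the remaining probability $\omega/2$ it moves to

- $u_1$, if it is the action of $\pi^*$ or an action of the old terminal state;
- $u_2$, if it is the action of $\pi^\circ$ and not of $\pi^*$;
- $u_3$, otherwise.

Call a policy *clean* if all its added choices are good. A clean policy has value zero at the added states and its old value at the base states. So parallel rollout on clean policies is that of $\mathcal M_n$. For large $B$, every clean policy dominates every unclean one.

Call a policy *spoiled* if its value at $z$ is at most $-B'$. This is the case if it is bad at $z$ or anywhere in $S_1$.

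Let $\pi_0$ agree with $\pi^*$ on the base states, and be bad exactly at $u_1$, $u_3$ and $S_0$. For large $B'$, it is better than every spoiled policy at the base states and at $u_1,u_3$.

*The first step.* On the base states, $V^{\pi_0}$ is the old optimal value minus a constant. Its values at $u_1,u_2,u_3$ are $-3B,-4B,-4B$. For large $B$, these three values decide the greedy action at each base state. PI therefore keeps $\pi^*$ and makes all added choices good, which proves (a).

Now let $\phi$ be spoiled, and bad on at most two thirds of $S_0$. The function $U_{\{\pi_0,\phi\}}$ equals $V^{\pi_0}$ at the base states and at $u_1,u_3$. At $u_2$ it is at least $-8B/3$. Hence
$$\mathrm{PR}(\{\pi_0,\phi\})\text{ is the clean extension of }\pi^\circ. \tag{7}$$

*Random policies.* Given the rates used, the actions of a drone are independent and identically distributed. Its expected proportion of bad actions in $S_0$ is $1/2$. By Hoeffding's inequality, it satisfies the hypotheses of (7) except with probability at most
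$$e^{-N_0/9}+4^{-N_0}\le2^{-r}.$$

Next, mutate a clean policy at any rate $p$. Pairing the states of $S_1$ that have opposite good actions shows that $S_1$ stays good with probability at most $e^{-pN_0}$. Independently, the number $J$ of changed base actions satisfies
$$\Pr\{J>r\}\le2^{-r}\,\mathbb E[2^J]\le2^{-r}e^{pN_0}.$$
Whatever the rate, the mutant is therefore both clean and at distance greater than $r$ with probability at most $2^{-r}$.

Since $N=O(n)$, we can choose $c$ with $3cN\le r$. By a union bound, with probability at least $1-2^{-cN}$ none of these exceptional drones or mutants occurs in the first $2^{cN}$ iterations.

*The run.* On this event, (7) shows that all broods of the first iteration are the clean extension of $\pi^\circ$. In later iterations the queen is clean and dominates the drones, so all broods equal her PI successor.

In the elitist update, unclean policies have no effect, and the clean mutants lie within distance $r$ of the common brood. The elitist dominates the old queen by (1), so the last operation is another PI step. Each iteration thus makes at most three steps of a run of radius $r$ from $\pi^\circ$. Theorem 2.1 proves (b).

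For (c), a mutant is good on all of $S_1$ with probability at most $e^{-p_0N_0}$. After decreasing $c$, we may exclude this event too. Every policy in the printed elitist update then has value at most $-8\gamma'B'$ at $y$. The elitist consequently chooses the bad action at $z$, and the good actions on $S_0$. By (7), the first new queen is the clean extension of $\pi^\circ$. Each later iteration is one PI step, and Theorem 2.1 applies again. □

REMARK. The same proof covers the simpler scheme that applies parallel rollout to the current policy and between one and $2^{cN}$ uniformly random policies. Inequality (1) alone gives no comparison with PI, because a better policy need not have a better greedy successor. Chang raises this difficulty in [3], and notes that a comparison does hold if the iterates of a separate run of PI are added to the sets.

## 4. Conclusion

With two actions and a discount factor close to one, parallel rollout can need exponentially many steps even when it uses every policy within a small linear distance of the current one. When HBPI is based on this operation, random drones can turn a problem that PI solves in one iteration into one that takes exponentially many.

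Two questions remain. The largest relative radius that permits an exponential bound lies between our small constant and $1/2$, and we have not determined it. The proof also relies on the simultaneous greedy update, so it does not cover HBPI with policy switching.
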